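\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[textwidth=6in,textheight=8.5in,centering]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{The Cost of Stabilizing a Restartable\\ Likelihood Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Averaging an unbiased likelihood estimator whose logarithm has variance
$\sigma^2$ can require a number of runs exponential in $\sigma^2$. Variational
Bayes with intractable likelihood avoids this cost, but its target is
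distorted when the mean of the log error varies with the parameter. We study
estimators that can be restarted from any intermediate state, and for which
the number of steps, the absolute log-estimate and a one-step relative second
moment are at most $n$. From such an estimator we construct a new one that is
exactly unbiased and has any prescribed constant relative variance. If the
log-estimate has variance at most $\sigma^2\in[\log n,n]$ from every state and
under every tempering, the cost is $\exp\{O(\sigma\sqrt{\log n})\}$. If instead
its moment generating function from every state has no zeros within a fixed
distance of $[0,1]$, the cost is $n^{O(\log\log n)}$. We prove worst-case lower
bounds of $\exp\{\Omega(\sigma)\}$ and $n^{\Omega(\log\log n)}$ for every method
that uses the estimator as a black box, even if it may choose the random seeds.
Hence the optimal cost in the zero-free case is $n^{\Theta(\log\log n)}$. The
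lower bounds also apply to the posterior mean.

\medskip\noindent{\bf Keywords.} Particle filter, partition function,
pseudo-marginal methods, query complexity, variational Bayes, zero-free region.
\end{abstract}

\section{Introduction}\label{sec:intro}
Consider a posterior distribution $\pi(\theta)\propto p(\theta)p(y|\theta)$
whose likelihood is accessible only through a positive unbiased estimator
$\wh p(y|\theta)$. Write $z=\log\wh p(y|\theta)-\log p(y|\theta)$ for the log
error and $\sigma^2$ for its variance. Pseudo-marginal algorithms
\citep{AR} remain exact with such an estimator, but their efficiency
deteriorates exponentially in $\sigma^2$ \citep{Pitt}.

\citet{TNK} introduced Variational Bayes with Intractable Likelihood (VBIL) for
the case where $\sigma^2$ is large. VBIL chooses a density $q$ to minimize
\begin{equation}\label{eq:vbil}
\KL(q\|\pi)-\int q(\theta)\,\E(z|\theta)\,d\theta .
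\end{equation}
They show that its Monte Carlo variance grows only linearly in $\sigma^2$,
assuming that the mean and variance of $z$ have been made constant in
$\theta$. Without that assumption, the second term in \eqref{eq:vbil} can vary
by an amount of order $\sigma^2$ and dominate the first. It can be removed by
multilevel methods \citep{HXW}, but these again rely on averages of
independent runs. This leaves open the question behind the comparison with
pseudo-marginal methods: how much does correct inference have to cost when the
estimator is very noisy?

We answer this question for estimators that can be \emph{restarted}. The
estimator is computed in a sequence of random steps, and we may save its state
and continue from that state several times. We need no transition densities,
derivatives or incremental weights. Let $n$ be a bound on the size of the
estimator, in the sense of Assumption~\ref{as:size} below. The cost turns out
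to be governed by the smoothness on $[0,1]$ of the cumulant generating function
of $\log\wh p$, conditional on the saved state. The table gives the order of
the logarithm of the worst-case cost. Each condition must hold from every
state, with $\log n\le\sigma^2,v\le n$ and $1/\log n\le a\le1$.

\begin{center}\small
\begin{tabular}{l|c|c}
Condition & Upper bound & Lower bound\\ \hline
second derivative at most $\sigma^2$ & $\sigma\sqrt{\log n}$ & $\sigma$\\
$k$th derivative bounded by $v$ & $v^{1/k}(\log n)^{1-1/k}$ & $v^{1/k}$\\
analytic within distance $a$ & $(\log\log n+1/a)\log n$ & $(\log\log n+1/a)\log n$
\end{tabular}
\end{center}

In the first row the exponent involves the standard deviation, whereas any
method based on independent runs needs an exponent of the order of the
variance. In the last row the bounds match. For fixed $a$ the cost is almost
polynomial, and no black-box method can make it polynomial.

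Section~\ref{sec:setting} states the assumptions. Section~\ref{sec:method}
gives the algorithm, which grows out of Section 5.4 of \citet{TNK}. There, a
marginal posterior is improved by integrating out the other coordinates with
the current approximation as the proposal. We apply this idea to the
intermediate states of the likelihood estimator itself, correct the result
with a particle filter, and repeat along a ladder of temperatures.

Several strands of earlier work bear on these results. \citet{CD} determine
the sample size needed by importance sampling, and \citet{BS} give matching
upper and lower bounds for estimating a normalizing constant from independent
proposals under divergence constraints. Annealing methods are much cheaper,
but presuppose a sampler at each temperature \citep{Huber}. Correlated
pseudo-marginal methods \citep{DDP} gain by perturbing the seeds, provided
that the estimator responds continuously to them. Our upper bounds need
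neither a sampler nor continuity, and our lower bounds allow any manipulation
of the seeds.

The closest precedent for the last row is the interpolation method of
\citet{Bbook}, which turns a zero-free region into an algorithm with
quasi-polynomial cost, typically $n^{O(\log n)}$. That method is deterministic
and needs no conditioning, but it needs the low-order moments to be computable.
Polynomial cost is known with more structure, such as interactions of bounded
degree \citep{PR,YYZ} or zero-freeness in external fields \citep{CLV}. For
positive weights and conditional zero-freeness, we replace $\log n$ in the
exponent by $\log\log n$ without any such structure. The exponent is also only
linear in $1/a$, although analytic continuation by itself loses digits at a
rate exponential in $1/a$ \citep{Tref}.

The components of the algorithm are familiar. \citet{SJ} showed that rough
estimates of all the subproblems of a counting problem can be turned into
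accurate ones. Particle filters with look-ahead functions are studied by
\citet{LCL}, \citet{GJL} and \citet{Heng}, and nested filters by \citet{NLS}.
To our knowledge, the recursion that alternates this correction with
extrapolation in temperature, the resulting upper bounds, and the matching
lower bound in the analytic case are new.

Section~\ref{sec:cost} states the main theorems and their consequence for
VBIL. Section~\ref{sec:apps} verifies the assumptions in three classes of
models. The proofs are in the Appendix.

\section{Restartable likelihood estimators}\label{sec:setting}
Fix $\theta$ and write $p=p(y|\theta)$. The estimator generates
$u_1,\dots,u_T$ in turn, each from a distribution that may depend on the
earlier ones, and returns
\[
\wh p=\exp\{X(u_1,\dots,u_T)\},\qquad \E(\wh p)=p .
\]
A \emph{state} is a partial history $s=(u_1,\dots,u_t)$, and $s'$ denotes its
random extension by one step. An \emph{operation} either draws $s'$ from a
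saved state $s$ or reads $X$ at a complete history. Cost is the number of
operations.

For each state define
\[
Z_s(\beta)=\E(e^{\beta X}\,|\,s),\qquad \Lambda_s(\beta)=\log Z_s(\beta),
\]
so that $p=Z_\emptyset(1)$. We call $\beta$ the temperature. For real $\beta$,
let $P_\beta$ be the law of the history reweighted by $e^{\beta X}$. The
augmented variational density of VBIL uses $P_0$, and its augmented target
uses $P_1$. The derivative $\Lambda_s^{(k)}(\beta)$ is the $k$th cumulant of
$X$ under $P_\beta(\cdot|s)$.

\begin{assumption}\label{as:size}
For a known integer $n\ge16$, we have $T\le n$, $|X|\le n$, and
\[
\E\{Z_{s'}(\beta)^2\,|\,s\}\le n\,Z_s(\beta)^2
\]
for every incomplete state $s$ and every $\beta\in[0,1]$.
\end{assumption}

The last inequality prevents the whole computation from being hidden in one
step. It holds automatically when the $u_t$ are fair random bits, because then
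$Z_{s'}\le2Z_s$. We combine Assumption~\ref{as:size} with one of the following
conditions, whose constants are taken to be known.

\begin{assumption}\label{as:smooth}
For an integer $2\le k\le n$ and a number $v\in[\log n,n]$, we have
$|\Lambda_s^{(k)}(\beta)|\le v$ for every state $s$ and every $\beta\in[0,1]$.
\end{assumption}

\begin{assumption}\label{as:zero}
For some $a\in(0,1]$ and every state $s$, the function $Z_s$ has no complex
zero at distance less than $a$ from $[0,1]$.
\end{assumption}

For $k=2$ we write $v=\sigma^2$. Assumption~\ref{as:smooth} then bounds the
conditional variance of the log-estimate along the path from $P_0$ to $P_1$.
The variance need not be constant, and the error need not be close to
Gaussian. Without restarts, this condition does not reduce the order of the
exponent.

\begin{proposition}\label{pr:iid}
For all large $T$ there are two estimators satisfying
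Assumptions~\ref{as:size} and \ref{as:smooth} with $k=2$ and $\sigma^2=n=12T$,
whose log-likelihoods differ by at least $1/2$, such that the laws of $M$
independent complete runs differ by at most $Me^{-\sigma^2/96}$ in total
variation.
\end{proposition}

\section{Variance reduction by restarting}\label{sec:method}
\subsection{A particle filter with a random look-ahead}
A \emph{look-ahead} at temperature $\beta$ is a randomized routine that maps a
state $s$ to a positive number $\psi(s)$, intended to approximate
$Z_s(\beta)$. Different calls use independent randomness.

\begin{algorithm}\label{alg:pf}
Start with $N$ copies $s_1,\dots,s_N$ of a state $s$, with weights $w_i=1/N$.
Repeat the following until the histories are complete.
\begin{itemize}
\item Call the look-ahead to obtain $\psi_i=\psi(s_i)$, and put
$W=\sum_iw_i\psi_i$.
\item Form $N$ new particles independently. For each, choose an index $i$ with
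probability $w_i\psi_i/W$, extend $s_i$ by one step, and assign the weight
$W/(N\psi_i)$.
\end{itemize}
Return $\wh Z=\sum_iw_ie^{\beta X(s_i)}$.
\end{algorithm}

The next lemma is a version of the usual nonasymptotic variance bound
\citep{CDG} that allows the look-ahead to be random.

\begin{lemma}\label{le:pf}
Let Assumption~\ref{as:size} hold and let $\beta\in[0,1]$. Then
$\E(\wh Z)=Z_s(\beta)$ for every look-ahead. If the ratio of the look-ahead to
its target, and the reciprocal of this ratio, have expectations at most $A$ at
every incomplete state, then
\[
\V\{\wh Z/Z_s(\beta)\}\le\exp(n^2A^2/N)-1 .
\]
\end{lemma}

Thus an error of order $\log n$ in $\log\psi$ can be corrected with
polynomially many calls.

\subsection{Extrapolation in temperature}
Suppose that we can work at temperature $b$ and wish to move to $\beta>b$.
Treat $s$ as the parameter of interest, and integrate out the remaining steps
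by importance sampling with one draw from $P_b(\cdot|s)$. The expected
log-estimate used by VBIL is
\[
\E_{P_b}\{(\beta-b)X+\Lambda_s(b)\,|\,s\}=\Lambda_s(b)+(\beta-b)\Lambda_s'(b).
\]
This is the tangent line to $\Lambda_s$. If $\Lambda_s''\le\sigma^2$, its error
is at most $\sigma^2(\beta-b)^2/2$. It is therefore an adequate look-ahead for
steps of length about $\sqrt{\log n}/\sigma$. Polynomials of higher degree
allow longer steps.

Define a \emph{ladder of height $H$ and gain $G\ge1$} to be a sequence
$0<b_0<\dots<b_H=1$, with $b_0\le1/n$, that has the following property. For
each $\beta\in(b_{h-1},b_h]$ there are at most $n$ nodes
$\beta_i\in[0,b_{h-1}]$ and coefficients $c_i$, not depending on $s$, such that
\begin{equation}\label{eq:ladder}
\Big|\Lambda_s(\beta)-\sum_ic_i\Lambda_s(\beta_i)\Big|\le2\log n
\quad\text{for every }s,\qquad \sum_i|c_i|\le G .
\end{equation}

\begin{lemma}\label{le:ladder}
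Let Assumption~\ref{as:size} hold.\\
(i) Under Assumption~\ref{as:smooth}, there is a ladder with
$H\le\lceil(v/\log n)^{1/k}\rceil$ and $G=(4en)^k$.\\
(ii) Under Assumption~\ref{as:zero}, there is a ladder with
$H\le\log_2\log_2n+\lceil4/a\rceil$ and $G=6^4n^6$.\\
The nodes and coefficients are explicit and depend only on the constants in
the assumptions.
\end{lemma}

In part (ii), the ratio $b_h/a$ starts at $1/n$ and is replaced by its square
root at each rung until it is of order one. This is the source of the term
$\log\log n$.

\subsection{The nested estimator}
\begin{algorithm}\label{alg:nested}
Given a ladder, define look-aheads $\psi_\beta$ recursively.
\begin{itemize}
\item If $\beta\le b_0$, put $\psi_\beta(s)=1$.
\item Otherwise, for each node $\beta_i$ in \eqref{eq:ladder}, make $24n+1$
independent runs of Algorithm~\ref{alg:pf} from $s$ at temperature $\beta_i$,
with look-ahead $\psi_{\beta_i}$ and $N=\lceil288n^6G^2\rceil$. Let
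$\wh\Lambda_i$ be the median of their log outputs. Truncate
$\sum_ic_i\wh\Lambda_i$ to $[-n,n]$, and let $\psi_\beta(s)$ be its exponential.
\end{itemize}
Run Algorithm~\ref{alg:pf} from the empty state at temperature $1$, with
look-ahead $\psi_1$ and $N=\lceil1152n^{10}/\eps^2\rceil$. Return its output
$\wt p$, and one final particle drawn with probability proportional to
$w_ie^{X(s_i)}$.
\end{algorithm}

Each filter is unbiased whatever its look-ahead, so the extrapolation error is
removed at every rung and does not accumulate.

\section{The cost of estimating the likelihood}\label{sec:cost}
The letters $c$ and $C$ denote positive absolute constants, and $c_k$ and $C_k$
denote positive constants that depend only on $k$.

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:size} and either Assumption~\ref{as:smooth} or
Assumption~\ref{as:zero} hold, and let $0<\eps\le1$. With the ladder of
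Lemma~\ref{le:ladder}, the estimator $\wt p$ is positive and exactly unbiased,
and $\wt z=\log(\wt p/p)$ satisfies
\begin{equation}\label{eq:guarantee}
\V(e^{\wt z})\le\eps^2,\qquad 0\le-\E(\wt z)\le\eps^2,\qquad
\E(\wt z^{\,2})\le\eps^2 .
\end{equation}
The law of the returned history is within $\eps$ of $P_1$ in total variation.
The cost is at most\\
(i) $\eps^{-2}\exp\{C_k\,v^{1/k}(\log n)^{1-1/k}\}$ under
Assumption~\ref{as:smooth};\\
(ii) $\eps^{-2}\,n^{C(\log\log n+1/a)}$ under Assumption~\ref{as:zero}.
\end{theorem}

Because it is unbiased, $\wt p$ can be used in any pseudo-marginal algorithm.
Substituting \eqref{eq:guarantee} in \eqref{eq:vbil} gives the consequence for
VBIL.

\begin{corollary}
Suppose that the assumptions of Theorem~\ref{th:upper} hold at every $\theta$,
and that VBIL is based on $\wt p$. For every density $q$, the objective
\eqref{eq:vbil} lies between $\KL(q\|\pi)$ and $\KL(q\|\pi)+\eps^2$. Hence a
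minimizer over any variational family has divergence from $\pi$ within
$\eps^2$ of the infimum over that family.
\end{corollary}

For the lower bounds we allow more than restarting. The steps are fair bits,
so that $X$ is a function on $\{0,1\}^T$. A \emph{black-box method} may evaluate
$X$ at any bit strings, chosen adaptively and at random, and may do unlimited
computation. It has no other access to $X$. This covers common random numbers,
quasi-Monte Carlo, and Markov chains on the seeds.

\begin{theorem}\label{th:lower}
Suppose that a black-box method makes at most $M$ evaluations and, for every
estimator in one of the following classes, returns $\log p$ to within $1$ with
probability at least $2/3$.\\
(i) For the class defined by Assumptions~\ref{as:size} and \ref{as:smooth},
with $v\ge C_k$, we have $M\ge\exp(c_kv^{1/k})$.\\
(ii) For the class defined by Assumptions~\ref{as:size} and \ref{as:zero},
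with $n\ge C$ and $1/\log n\le a\le1$, we have
$M\ge n^{c(\log\log n+1/a)}$.\\
The same bounds hold for finding the posterior mean to within $1/10$ with
probability at least $2/3$, when $\theta$ has a uniform prior on $[0,1]$, the
estimator belongs to the class at every $\theta$, and each evaluation may use
any $\theta$.
\end{theorem}

Part (i) is a simple search bound. The example for part (ii) is a hierarchy of
stochastic volatility models. A random walk determines the variance of a
second walk, which determines the variance of a third, and so on. Each level
multiplies by a power of $n$ the number of evaluations needed to learn about
the first variance. The influence of that variance on the log-likelihood is
transformed at each level by $\gamma\mapsto\log\cosh\gamma$. Starting from
$\gamma$ of order $1/a$, it remains large enough to matter for a number of
levels of order $1/a+\log\log n$. This is also the height of the ladder in
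Lemma~\ref{le:ladder}(ii).

\section{Applications}\label{sec:apps}
\subsection{Application to mixed models with crossed effects}
Let $u_1,\dots,u_T$ be independent random effects drawn from their priors, and
let $X=\sum_i\phi_i(u)$, where $\phi_i(u)=\log p(y_i|u,\theta)$. Suppose that
each $\phi_i$ involves at most $r\ge2$ effects, that each effect enters at most
$d\ge1$ of the $\phi_i$, and that changing one effect changes any $\phi_i$ by
at most $\lambda$. The likelihood need not factorize.

Under these conditions, Theorem 1.1 of \citet{Bmulti} states that
$\E(e^{\beta X})\ne0$ for all complex $\beta$ with
$|\beta|\lambda\le(3d\sqrt{r-1})^{-1}$. Fixing some of the effects preserves
the conditions. Hence, if
\[
\lambda\le(6d\sqrt{r-1})^{-1},
\]
then Assumption~\ref{as:zero} holds with $a=1$. One effect changes $X$ by at
most $1/6$, so Assumption~\ref{as:size} holds with $n=\max(T,16)$ after we
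subtract the value of $X$ at any one history. Theorem~\ref{th:upper} gives an
unbiased likelihood estimate, and an approximate draw of the effects given $y$
and $\theta$, in $\eps^{-2}n^{O(\log\log n)}$ operations. The bound is uniform
in $r$, $d$ and the spaces in which the effects take values. The deterministic
algorithm described by \citet{Bmulti} is quasi-polynomial.

\subsection{Application to state space models and ABC}
\begin{proposition}\label{pr:markov}
Let $(u_t)$ be a Markov chain whose initial and transition densities with
respect to a probability measure lie in $[1/B,B]$. Let $X=\sum_tf_t(u_t)$ with
$|f_t|\le B$. Then Assumption~\ref{as:zero} holds with $a=1/(64B^5)$, and
Assumption~\ref{as:size} holds for any $n\ge\max(16,BT,B^2e^{2B})$.
\end{proposition}

Consider a bootstrap filter with a fixed number of particles, in a model whose
initial, transition and observation densities are bounded above and away from
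zero. It has this form, with $u_t$ the vector of particles and $f_t$ the log of
their average weight. The proposition also covers approximate Bayesian
computation (ABC) for a bounded chain of this kind, with bounded data and a
Gaussian kernel of fixed bandwidth on the whole series.

\subsection{Application to marginal posteriors}
Suppose that the coordinates to be integrated out are proposed as independent
standard normal variables $u_t$ truncated to bounded intervals. Suppose also
that the log importance weight $X$ is concave, with
$|\partial X/\partial u_t|\le B$. Every $P_\beta(\cdot|s)$ with $\beta\ge0$ is
then $1$-strongly log-concave. Under such a law, a $K$-Lipschitz function $F$
satisfies $\V(F)\le K^2$ and $\E e^{2(F-\E F)}\le e^{2K^2}$ \citep{BGL}.

The first inequality gives $\Lambda_s''\le B^2T$. Since $\Lambda_{s'}(\beta)$
is $B$-Lipschitz in the new coordinate for $\beta\in[0,1]$, the second gives
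$\E(Z_{s'}^2|s)\le e^{2B^2}Z_s^2$. So Assumptions~\ref{as:size} and
\ref{as:smooth} hold with $k=2$ and $v=\max(B^2T,\log n)$, for any
$n\ge\max(16,T,B^2T,\sup|X|,e^{2B^2})$.

The last two examples show that the assumptions hold for familiar estimators.
In both, a method that exploits the Markov structure or the concavity can be
faster than Algorithm~\ref{alg:nested}, which uses neither.

\section{Conclusion}
For restartable estimators satisfying Assumption~\ref{as:size}, a bound
$\sigma^2$ on all the tempered conditional variances permits accurate unbiased
likelihood estimation at a cost exponential in $\sigma\sqrt{\log n}$. A common
zero-free neighborhood of fixed width reduces the optimal black-box cost to
$n^{\Theta(\log\log n)}$. In both cases the VBIL objective can be made
uniformly accurate without tuning the error to be constant in $\theta$.

There are three limitations. The assumptions concern every intermediate state,
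including very unlikely ones. A factor $(\log n)^{1-1/k}$ separates the
exponents in the two bounds under Assumption~\ref{as:smooth}. Finally, the
constants are large, so Algorithm~\ref{alg:nested} establishes a rate and is
not a practical method as it stands.

\section*{Appendix}
\begin{proof}[Proof of Proposition~\ref{pr:iid}]
Let $S$ be the sum of $T$ fair signs, and put $X_0=S$ and
$X_1=S+1\{S>T/2\}$. Under each tempered conditional law for $X_0$, the signs
are independent, so $\V(S)\le T$. The corresponding law for $X_1$ has density
at most $e$ with respect to this one. The variance of $X_1$ under it is
therefore at most $e(2T+2)\le12T$.

The ratio of the likelihoods is $1+(e-1)P_1(S>T/2)$, where $P_1$ refers to
$X_0$. It tends to $e$, because the signs have mean $\tanh1>1/2$ under $P_1$.
With the same signs, the two runs agree unless $S>T/2$. By Hoeffding's
inequality this has probability at most $e^{-T/8}$.
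\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:pf}]
Condition on the current particles and on the $\psi_i$. For a bounded function
$f$, the weighted sum of $f$ over the new particles has expectation
$\sum_iw_i\E\{f(s')|s_i\}$. By iteration, the final particles satisfy
\begin{equation}\label{eq:proper}
\E\sum_iw_if(s_i)=\E\{f(u_1,\dots,u_T)\,|\,s\},
\end{equation}
which gives unbiasedness.

Let $\Gamma_t=\sum_iw_iZ_i$ after $t$ iterations, where $Z_i=Z_{s_i}(\beta)$.
This is a martingale that starts at $Z_s(\beta)$ and ends at $\wh Z$. Put
$R_i=\psi_i/Z_i$. Given the $\psi_i$, the variance of $\Gamma_{t+1}$ is at most
\[
\frac WN\sum_i\frac{w_i\E\{Z_{s'}(\beta)^2|s_i\}}{\psi_i}
\le\frac nN\Big(\sum_iw_iZ_iR_i\Big)\Big(\sum_jw_jZ_j/R_j\Big).
\]
Given the particles, $\E(R_i/R_j)\le A^2$. This follows from independence if
$i\ne j$, and from $A\ge1$ if $i=j$. Hence
$\E(\Gamma_{t+1}^2)\le(1+nA^2/N)\E(\Gamma_t^2)$, and there are at most $n$
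iterations.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{le:ladder}]
Let $0<w\le b$ and take the $m$ nodes $\beta_i=b-iw/m$, for $0\le i<m$. Let
$\beta\in[b,1]$ satisfy $\beta-b+w\le d$, so that every node is within $d$ of
$\beta$. Let $c_i$ be the Lagrange interpolation coefficients at $\beta$. The
remainder formula gives
\begin{equation}\label{eq:rem}
\Big|\Lambda_s(\beta)-\sum_ic_i\Lambda_s(\beta_i)\Big|
\le\frac{d^m}{m!}\sup_{[0,1]}|\Lambda_s^{(m)}| ,
\end{equation}
and
\begin{equation}\label{eq:gain}
\sum_i|c_i|\le\sum_{i=0}^{m-1}\frac{(dm/w)^{m-1}}{i!\,(m-1-i)!}
=\frac{m^m}{m!}\Big(\frac{2d}w\Big)^{m-1}\le\Big(\frac{2ed}w\Big)^m .
\end{equation}
In both constructions below, the last rung is cut off at $1$.

(i) Put $\delta=(\log n/v)^{1/k}$, which lies in $[1/n,1]$, and
$b_h=1/n+h\delta$. Use $m=k$, $w=1/n$ and $d=2\delta$. Then \eqref{eq:rem} is
at most $(2^k/k!)\log n\le2\log n$, and \eqref{eq:gain} is at most $(4en)^k$.

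(ii) For $x\in[0,1]$, the function $\Lambda_s$ is analytic in the disc
$|\beta-x|<a$. Its real part there is at most $2n$, and $\Lambda_s(x)\ge-n$.
Carath\'eodory's inequality for Taylor coefficients gives
$|\Lambda_s^{(m)}(x)|/m!\le6na^{-m}$ for $m\ge1$. So \eqref{eq:rem} is at most
$6n(d/a)^m$.

Start with $b_0=a/n$. While the current rung is $b=a/x^2$ with $x\ge2$, take
the next rung to be $a/x$. Use $w=b$, $d=a/x$ and
$m=\lceil\log(6n)/\log x\rceil$. Then \eqref{eq:rem} is at most $1$. Since
$2\le x\le\sqrt n$, the bound \eqref{eq:gain} is at most
\[
(2ex)^m\le x^{4m}\le(6nx)^4\le6^4n^6 .
\]
After at most $\log_2\log_2n$ such steps we have $b>a/4$.

From then on advance by $a/4$, using $w=a/4$, $d=a/2$ and
$m=\lceil\log_2(6n)\rceil$. Now \eqref{eq:rem} is at most $1$, and
\eqref{eq:gain} is at most $(4e)^m\le(12n)^4\le6^4n^6$. In all cases $m\le n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
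We show by induction along the ladder that $\psi_\beta$ satisfies the
hypothesis of Lemma~\ref{le:pf} with $A=3n^2$. For $\beta\le b_0$ this holds
because $|\Lambda_s(\beta)|\le1$.

Suppose that it holds on $[0,b_{h-1}]$, and let $\beta\in(b_{h-1},b_h]$. By
Lemma~\ref{le:pf}, each inner run has relative variance at most
$18n^6/N\le1/(16G^2)$. By Chebyshev's inequality, with probability at least
$3/4$ its relative error is at most $1/(2G)$, and then its log error is at most
$1/G$. Hoeffding's inequality for the median gives
\[
\Prob\{|\wh\Lambda_i-\Lambda_s(\beta_i)|>1/G\}\le e^{-3n}.
\]
Truncation cannot increase the error, since $|\Lambda_s(\beta)|\le n$. By
\eqref{eq:ladder}, the quantity $|\log\psi_\beta(s)-\Lambda_s(\beta)|$ is
therefore at most $2\log n+1$ outside an event of probability $ne^{-3n}$. It is
always at most $2n$. Its exponential has expectation at most
$en^2+ne^{-n}\le3n^2$, which completes the induction.

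Lemma~\ref{le:pf} now shows that $Y=\wt p/p$ has mean $1$ and variance at most
$\eps^2/(64n^4)$. All look-ahead values lie in $[e^{-n},e^n]$, so each
iteration multiplies the total weight by at least $e^{-2n}$. Hence
$\log Y\ge-4n^2$. Treating $Y\ge1/2$ and $Y<1/2$ separately, we obtain
\[
0\le Y-1-\log Y\le16n^2(Y-1)^2,\qquad(\log Y)^2\le64n^4(Y-1)^2 .
\]
Taking expectations proves \eqref{eq:guarantee}. If $U$ is the returned
history, \eqref{eq:proper} gives $\E(Y1\{U\in E\})=P_1(E)$ for every measurable
set $E$. Thus $|\Prob(U\in E)-P_1(E)|\le\E|Y-1|\le\eps$.

A look-ahead call makes at most $(nG)^C$ operations of its own and at most
$(nG)^C$ calls on lower rungs. The total cost is therefore at most
$\eps^{-2}(nG)^{C(H+1)}$, with a larger $C$. Lemma~\ref{le:ladder} gives (i)
and (ii).
\end{proof}

\subsection*{Proof of Theorem~\ref{th:lower}}
In each part we construct two random functions $X^-$ and $X^+$. All their
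realizations belong to the class and satisfy $|X^\pm|\le n/2$. Their
log-likelihoods $\ell^-$ and $\ell^+$ are nonrandom, with
$\Delta=\ell^+-\ell^->2$. We show that if $M$ is below the stated bound, then
the laws of the method's output in the two cases differ by less than $1/3$ in
total variation. This rules out success with probability $2/3$ in both cases.

\begin{proof}[Proof of part (i)]
Let $B_k\ge1$ bound the absolute $k$th cumulant of every Bernoulli
distribution. Put $J=(v/B_k)^{1/k}$ and $T=\lfloor J/2\rfloor$. Let $X^-=0$ and
$X^+(u)=J\,1\{u=u^*\}$, where $u^*$ is uniform on $\{0,1\}^T$. Under every
tempered conditional law, $X^\pm/J$ is Bernoulli, so
Assumption~\ref{as:smooth} holds. We have $\Delta\ge J-T\log2\ge J/2$. The two
runs of the method agree until $u^*$ is queried, which has probability at most
$M2^{-T}$.
\end{proof}

\begin{proof}[Proof of part (ii)]
\emph{Step 1: construction.} Put
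\begin{gather*}
g=\lfloor(\log_2n)/20\rfloor,\qquad D=16^g,\qquad D_l=4^lD,\qquad
\vartheta=D^{-1/4},\qquad\rho=8\vartheta,\\
J=\min\{1/(4a),\,g/2\},\qquad
L=\lfloor J-1/4\rfloor+\lfloor\log_2(g/4)\rfloor .
\end{gather*}
For large $n$ we have $c(\log\log n+1/a)\le L\le g$ and $D_L\le D^{3/2}$. Since
$1/\rho\ge n^c$, it is enough to consider $M\le\rho^{-L}/10$.

The estimator has stages $l=0,\dots,L-1$. Stage $l$ has $D_l$ slots and
receives an integer $K_l\in[0,D_l]$. It first declares a uniformly random set
of $K_l$ slots to be active. It then visits the slots in order and writes four
signs in each. An active slot gets four independent fair signs. An inactive
slot gets two independent fair signs, followed by $+1$ and $-1$. The stage
passes on the number $K_{l+1}$ of plus signs that it wrote. Finally,
$X=J(2K_L-D_L)$. The two versions start from $K_0=D/2\pm\vartheta D$.

We encode this with bits as follows. Each choice of an active set, and each
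visit to a slot, reads a new block of $D$ bits. The block is converted to an
outcome by a table, and there is a separate table for every value of all the
preceding blocks. A table for an active set has independent uniform
permutations of the slots as its entries, and the first $K_l$ slots in the
permutation are active. A table for a slot is a uniformly random arrangement in
which each of the $16$ sign patterns occurs exactly $2^{D-4}$ times. An inactive
slot uses only the first two signs of its pattern. The tables are drawn
independently and then fixed. This defines functions $X^\pm$ of
$T\le D^{5/2}\le n$ bits, with $|X^\pm|\le D^2\le n/2$. So
Assumption~\ref{as:size} holds.

\medskip\noindent
\emph{Step 2: zeros and likelihoods.} For $|\mathrm{Im}\,\beta|<a$, define
\[
\gamma_0=\beta J,\quad\kappa_0=1,\qquad
\gamma_{i+1}=\log\cosh\gamma_i,\quad\kappa_{i+1}=\kappa_i^4\cosh^3\gamma_i .
\]
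For real $x$ and $|t|\le1/4$, the number $\cosh(x+\mathrm it)$ has positive
real part and argument $\arctan(\tanh x\tan t)$. This argument is at most $|t|$
in absolute value. So the recursion is well defined with the principal
logarithm, and $|\mathrm{Im}\,\gamma_i|\le1/4$ and $\kappa_i\ne0$ for all $i$.

We claim that at the start of stage $l$, for every realization of the tables,
\begin{equation}\label{eq:affine}
Z_s(\beta)=\kappa_{L-l}^{D_l}\exp\{\gamma_{L-l}(2K_l-D_l)\}.
\end{equation}
For $l=L$ this is the definition of $X$. Suppose that it holds for $l+1$, and
drop the index $L-l-1$ from $\gamma$ and $\kappa$. The quantity
$2K_{l+1}-D_{l+1}$ is the sum of the signs written in stage $l$. After
averaging over these signs, an active slot contributes the factor
$\kappa^4\cosh^4\gamma$ and an inactive slot contributes
$\kappa^4\cosh^2\gamma$. These equal $\kappa_{L-l}\exp(\gamma_{L-l})$ and
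$\kappa_{L-l}\exp(-\gamma_{L-l})$. Their product is \eqref{eq:affine}, whichever
set is active.

It follows that $Z_s$ does not change while an active set is being chosen.
Between slots, $Z_s$ is a product of nonzero factors. Part of the way through
the block for a slot, it is a nonzero factor times a convex combination of
numbers $e^{j\gamma}$ with $|j|\le4$. Their arguments lie in $[-1,1]$, so the
combination is nonzero. This proves Assumption~\ref{as:zero} at every prefix
of the bit string.

Now take $\beta=1$. The function $\log\cosh x$ is increasing for $x\ge0$. It is
at least $x-1$, and on $[0,1]$ it is at least $x^2/4$. Thus $\gamma_i\ge1/4$
for $i=\lfloor J-1/4\rfloor$, and $\gamma_{i+j}\ge4\cdot16^{-2^j}$ for
$j\ge0$. In particular $\gamma_L\ge4D^{-1/4}$, and \eqref{eq:affine} gives
\[
\Delta=4\vartheta D\gamma_L\ge16\sqrt D .
\]

\medskip\noindent
\emph{Step 3: a comparison within one stage.} Reveal table entries only when a
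query needs them. After $i$ entries of a slot table have been revealed, the law
of a new entry is within $i2^{-D}$ of uniform in total variation. At most
$MD^{3/2}$ entries are revealed in all. At a total variation cost of
$M^2D^{3/2}2^{-D}=o(1)$, we may therefore take all table entries to be
independent. We do so from now on.

An \emph{address} for stage $l$ is a value $x$ of all its blocks. Given the
input $K$, let $F(x)$ be the number passed on at address $x$. Call $K$
\emph{central} if $|K-D_l/2|\le\vartheta D_l$, and put
$K_*=D_l/2-\vartheta D_l$. For any input and any fixed address, Hoeffding's
inequality gives
\begin{equation}\label{eq:central}
\Prob\{F(x)\text{ is not central for stage }l+1\}\le2e^{-2\sqrt D}.
\end{equation}
Let $\tau$ be a list of $j$ distinct addresses, each with a specified value.
Let $Q_K(\tau)$ be the probability that $F$ takes these values. We claim that
\begin{equation}\label{eq:minor}
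Q_K(\tau)\ge(1-\rho)^jQ_{K_*}(\tau)\qquad\text{for every central }K .
\end{equation}

Addresses with different first blocks use independent entries. So it suffices
to treat $j$ addresses with the same first block, and hence the same active
set. Their remaining blocks form a tree with $j$ leaves. Cutting it at its
branch points gives at most $2j-1$ paths, each of which covers an interval $I$
of slots. Given the active set $\mathcal A$, the sums of signs on these paths
are independent, and they determine the $j$ values of $F$. Half the sum on a
path has mass function $f_{|I|+|I\cap\mathcal A|}$, where
$f_i(t)=4^{-i}\binom{2i}{i+t}$. For $|t|<i$,
\[
\frac{f_i(t)}{f_{i-1}(t)}=\frac{2i(2i-1)}{4(i^2-t^2)}
\ge1-\frac1{2i}\ge e^{-1/i},
\]
so $f_i\ge e^{-1/i}f_{i-1}$ everywhere.

Generate $\mathcal A$ as a uniform set $\mathcal A_*$ of size $K_*$, together
with a uniform set $\mathcal B$ of $K-K_*$ other slots. The conditional
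probability of $\tau$ with active set $\mathcal A$ is at least its conditional
probability with active set $\mathcal A_*$, multiplied by
\[
\exp\Big\{-\sum_{\text{paths}}|I\cap\mathcal B|/|I|\Big\}.
\]
Given $\mathcal A_*$, each slot belongs to $\mathcal B$ with probability at most
$(K-K_*)/(D_l-K_*)\le4\vartheta$. By Jensen's inequality, the conditional
expectation of the multiplier is at least $e^{-8\vartheta j}\ge(1-\rho)^j$.
Averaging over $\mathcal A_*$ proves \eqref{eq:minor}.

\medskip\noindent
\emph{Step 4: simulating one stage.} We turn \eqref{eq:minor} into a procedure
that answers queries to $F$ and seldom reads $K$. This is the splitting idea of
\citet{Num}, in the interactive form used for random systems \citep{Maurer}.

The procedure holds $K$ in a sealed envelope. Suppose that it has produced a
list $\tau$ of length $j$ and is given a new address. If the envelope is still
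sealed, it is opened with probability $\rho$, using a fresh coin. Write
$(\tau,t)$ for the list extended by the answer $t$. If the envelope remains
sealed, the procedure answers $t$ with probability
$Q_{K_*}(\tau,t)/Q_{K_*}(\tau)$. If the envelope is open, it answers with
probability proportional to
\[
Q_K(\tau,t)-(1-\rho)^{j+1}Q_{K_*}(\tau,t),
\]
which is nonnegative for central $K$.

Fix a rule that chooses addresses from the previous answers. By induction on
$j$, a list $\tau$ consistent with the rule occurs with the envelope sealed
with probability $(1-\rho)^jQ_{K_*}(\tau)$, and occurs with total probability
$Q_K(\tau)$. Indeed, after the next coin, the probability of $\tau$ with the
envelope open is $Q_K(\tau)-(1-\rho)^{j+1}Q_{K_*}(\tau)$, which is the sum over
$t$ of the last display. So for central $K$ the answers have exactly the law of
queries to $F$. By conditioning, the rule may also use independent randomness.

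\medskip\noindent
\emph{Step 5: simulating all the stages.} Let $\mathcal O_l(K)$ be the random
function formed by stages $l,\dots,L-1$ with input $K$. A query to it consists
of an address $x$ and a query to the \emph{child} $\mathcal O_{l+1}(F(x))$.
Given $F$, the children are independent. Put $R=\lceil D^{1/3}\rceil$ and
\[
\delta=2M(D_L+1)^Re^{-2\sqrt D}+(1-\rho)^R,\qquad
\delta_L=0,\qquad\delta_l=M\delta_{l+1}+\delta .
\]
By downward induction we construct simulators $\mathcal S_l(K)$, each holding
$K$ in an envelope, with three properties.
\begin{itemize}
\item[(a)] Until it opens the envelope, its behavior does not depend on $K$.
\item[(b)] At each query, given the past, it opens the envelope with
probability at most $\rho^{L-l}$.
\item[(c)] For central $K$ and any method making at most $M$ queries, the laws
of the answers from $\mathcal S_l(K)$ and $\mathcal O_l(K)$ differ by at most
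$\delta_l$ in total variation.
\end{itemize}
A simulator that finds a noncentral value in its envelope gives up, meaning
that it answers zero from then on. The simulator $\mathcal S_L$ opens its
envelope at the first query and returns $J(2K-D_L)$. Given
$\mathcal S_{l+1}$, we change $\mathcal O_l(K)$ three times.

First, replace each child for which $F(x)$ is central by an independent copy of
$\mathcal S_{l+1}(F(x))$. At most $M$ children are visited. Make the
replacements one at a time, in order of first visit, conditioning on $F$ and on
all randomness outside the child concerned. By (c), the total error is at most
$M\delta_{l+1}$.

Second, introduce an initial period, which lasts until $R$ children have opened
their envelopes. Represent every child first visited in this period by
$\mathcal S_{l+1}(F(x))$, without checking whether $F(x)$ is central. Treat
later children as before. This changes nothing unless a child visited in the
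initial period is noncentral. During that period, $F$ is now consulted only
when a child opens its envelope. Fix all randomness other than $F$. The course
of the initial period is then determined by at most $R$ values in
$\{0,\dots,D_L\}$. So the addresses visited belong to a set of size at most
$M(D_L+1)^R$ that does not depend on $F$. By \eqref{eq:central}, the error is
at most the first term of $\delta$.

Third, supply the values of $F$ needed in the initial period by the procedure
of Step 4. At the end of the period, draw the rest of $F$ from its conditional
law under $Q_K$ given those values. By Step 4, this leaves the law of the
answers unchanged. The last draw needs $K$, so we give up instead if the
envelope is still sealed at that time. This has probability at most
$(1-\rho)^R$.

The result is $\mathcal S_l(K)$, and it satisfies (a) and (c). It can open its
envelope only when the queried child opens its own, and it then does so with
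probability $\rho$. This proves (b).

\medskip\noindent
\emph{Step 6: conclusion.} Since $\log M\le g^2$ and $L\le g$, for large $n$ we
have $\delta\le2\exp(-D^{1/12})$ and $\delta_0\le LM^L\delta=o(1)$. Both values
of $K_0$ are central. By (a) and (b), their simulators can be coupled to agree
except with probability $M\rho^L\le1/10$. The laws of the output under $X^-$
and $X^+$ therefore differ by at most $1/10+o(1)<1/3$.
\end{proof}

\begin{proof}[Proof of the statement about the posterior mean]
In either construction, let $\bar\ell=(\ell^-+\ell^+)/2$, and use the
log-estimator $\theta(X^\pm-\bar\ell)$ at $\theta\in[0,1]$. It belongs to the
same class, and each evaluation of it needs one evaluation of $X^\pm$. The
log-likelihood $\ell(\theta)$ is convex, with $\ell(0)=0$ and
$\ell(1)=\pm\Delta/2$. It is Lipschitz with constant $B=2J$ in part (i) and
$B=2D^2$ in part (ii).

For $X^-$, convexity gives $\ell(\theta)\le-\theta\Delta/2$, while
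$\int_0^1e^{\ell(\theta)}d\theta\ge1/(2B)$. Hence
$\pi(\theta>1/4)\le2Be^{-\Delta/8}$, which is at most $1/20$ once $v$ or $n$ is
large. For $X^+$, the same argument applied to $\ell(1-\theta)-\ell(1)$ gives
$\pi(\theta<3/4)\le1/20$. The two posterior means are thus at most $0.3$ and at
least $0.7$. A method that finds the mean to within $1/10$ would distinguish
the two cases.
\end{proof}

\subsection*{Derivation for Section~\ref{sec:apps}}
\begin{proof}[Proof of Proposition~\ref{pr:markov}]
For $\beta\in[0,1]$, the values of $Z_{s'}(\beta)$ at two extensions of $s$
have ratio at most $B^2e^{2B}$. This gives Assumption~\ref{as:size}.

Let $\beta=x+\mathrm i\omega$, and let $\mu$ be the reference measure. Under
$P_x(\cdot|s)$ the remaining steps form a Markov chain. Its kernel $Q_t$ is the
original kernel multiplied by a positive function $h_t$ of the new value and
then normalized. Hence $Q_t(u,\cdot)\ge\delta\nu_t$, where $\delta=B^{-2}$ and
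$\nu_t$ is the probability measure proportional to $h_t\mu$. It follows that
$Q_t$ multiplies the diameter of the range of a complex function by at most
$1-\delta$.

Put $g_T=1$ and $g_{t-1}=Q_t(e^{\mathrm i\omega f_t}g_t)$. At a state of length
$t$, the ratio $|Z_s(\beta)|/Z_s(x)$ is a value of $|g_t|$. We show by backward
induction that $g_t$ is a nonzero multiple of a function $\bar g_t$ whose range
contains $1$ and has diameter at most $\delta/4$. This implies that $g_t$ never
vanishes.

If $|\omega|<a$, then $|\omega|B\le\delta^2/64$. So
$e^{\mathrm i\omega f_t}\bar g_t$ is within $\delta^2/32$ of $\bar g_t$. It is
therefore within $\delta/2$ of $1$, and its range has diameter at most
$(\delta/4)(1+\delta/4)$. Apply $Q_t$ and divide by any one value of the
result. The new diameter is at most
\[
\frac\delta4\cdot\frac{(1-\delta)(1+\delta/4)}{1-\delta/2}\le\frac\delta4 .
\qedhere
\]
\end{proof}

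\end{document}
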